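# An Exact Forgetting Law for Gradient Calibration in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic gradient calibration (DGC) corrects the gradient of a replay buffer in the manner of SVRG. We ask how much it forgets when the buffer is a reservoir of fixed size $M$, possibly far too small to resemble the history. For smooth strongly convex losses and i.i.d. tasks, each trained to convergence, we find the exact answer. After $t$ tasks, the expected loss gap to joint training is
$$\frac1{2t}\operatorname{tr}\big[(\mathbb E\hat H^{-1}-H^{-1})\Sigma\big]+o(1/t).$$
Here $\hat H$ is the mean Hessian of $M$ independent examples, $H$ is its expectation, and $\Sigma$ is the covariance of a task gradient. The formula holds for every $M\ge1$ and every condition number $\kappa$. It comes from a conservation law of reservoir sampling, which also determines the regret up to an additive constant under domain shifts with a shared optimum. Although one stored example gives the rate $1/t$, the error can be heavy-tailed: its worst-case tail exponent is $2+\Theta(M/\kappa)$. Finally, slowing the reservoir by any constant factor can destroy the rate.

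## 1 Introduction

A continual learner receives tasks one after another and must do well on all of them while storing little data. Its benchmark is *joint training*, which minimizes the loss on the entire history. Experience Replay (ER) approaches this benchmark by keeping a uniform sample of the past through reservoir sampling (Vitter, 1985; Chaudhry et al., 2019). With a fixed buffer, however, ER eventually stops improving. In the long run it fits the $M$ stored examples and loses what it learned from the rest.

Lin et al. (2024) proposed DGC to recover this information. Following SVRG (Johnson and Zhang, 2013), it carries an estimate of the historical gradient at an anchor point. The buffer is used only to move that estimate to new parameters. Their analysis treats each draw from the buffer as unbiased for the whole history, so the buffer size does not appear in their guarantee.

### 1.1 Main Ideas and Contributions

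The model is trained on the buffer, and a stored example stays there for a time comparable to the age of the stream. The errors of a small buffer therefore do not average out. This leads to our question:

*How much does DGC forget with a reservoir of fixed size, and what does each additional stored example buy?*

We first observe that DGC is a proximal method whose geometry is supplied by the buffer. Classical stochastic approximation then suggests that it should lose the rate $1/t$ once the buffer overestimates the curvature by more than a factor of two. This does happen with a frozen buffer.

It does not happen with a reservoir. Task $t$ has weight $1/t$ in the objective, and it also enters each buffer slot with probability $1/t$. Because these numbers agree, the distance to the optimum *measured by the buffer* obeys an exact identity in expectation. The identity needs no concentration of the buffer. Our contributions are as follows.

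- **First, one stored example gives the rate of joint training.** The squared parameter error is $O(1/t)$ for every $M\ge1$, with no burn-in (Theorem 3.2).
- **Second, we determine the cost of a fixed buffer exactly.** It is governed by the bias of the inverse buffer Hessian. Under domain shifts with a shared optimum, the regret is at most $1+\kappa/M$ times that of joint training, plus a constant (Theorem 3.3). For i.i.d. tasks we obtain the limiting risk and forgetting (Theorem 3.4).
- **Third, the buffer size controls the tails.** The worst-case tail exponent lies between $2+M/(5\kappa)$ and $2+32M/\kappa$ for $\kappa\ge8$ (Theorem 3.5).
- **Finally, the sampling rate and the replay weight are sharp.** A slower reservoir can lose a power of $t$. For quadratic losses, every rescaling of the replay term increases the limiting risk, including one that removes the inversion bias (Propositions 3.6 and 3.7).

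### 1.2 Related Work

**Calibrated losses.** A subsample loss with a linear correction underlies DANE (Shamir et al., 2014) and surrogate likelihood methods (Jordan et al., 2019; Fan et al., 2023). These methods repeatedly compute full gradients. Their guarantees need the subsample Hessian to be close to the full one, or an extra proximal term that covers the discrepancy. Our results need neither. The Bregman form of such corrections appears in DANE and in the K-priors of Khan and Swaroop (2021), for which Jung et al. (2025) construct compact memories.

**Continual learning theory.** Zhao et al. (2024) match the order of joint training in linear regression using matrix-valued regularizers. Peng et al. (2026) give replay bounds for dependent tasks that are optimal when a constant fraction of each task is stored. We assume strong convexity, and obtain exact constants for nonlinear losses with a buffer that never grows.

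**Stochastic approximation.** The factor-two threshold for a deterministic gain is classical (Chung, 1954; Fabian, 1968). Recent limit theorems for random preconditioners assume that they converge or stabilize (Leluc and Portier, 2023; An and Huo, 2026). A fixed reservoir keeps making jumps of constant size, and Theorem 3.5 shows that asymptotic normality can then fail. Averaging and streaming SVRG match joint training asymptotically when the distribution is fixed (Polyak and Juditsky, 1992; Frostig et al., 2015). Theorem 3.4 measures how far DGC falls short of this, while Theorem 3.3 allows the distribution to change.

**Techniques.** With unlimited memory, our identity is a regret equality of the type used by Azoury and Warmuth (2001). The new point is that it survives reservoir sampling. We combine it with the coupled Lyapunov equations of Markov jump systems (Costa et al., 2005). Power tails from random coefficients go back to Kesten (1973), and were studied for switching diffusions by de Saporta and Yao (2005). For inversion bias and its correction by rescaling, see Dereziński et al. (2021).

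## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and
$$D_h(u,\theta)=h(u)-h(\theta)-\langle\nabla h(\theta),u-\theta\rangle$$
for the Bregman divergence. It is linear in $h$ and vanishes when $h$ is affine.

### 2.1 The Continual Learning Model

An example $z$ has loss $\ell(\cdot,z):\mathbb R^d\to\mathbb R$. Task $\mathcal T_t$ is a list of $n$ examples, which may be dependent. Its mean loss is $f_t$, and $\bar f_t=\frac1t\sum_{i\le t}f_i$.

The buffer has $M$ slots. After task $t$, each slot is independently overwritten with probability $1/t$ by a uniformly chosen example of $\mathcal T_t$. Let $\mathcal M_t$ be the resulting buffer and $\psi_t$ its mean loss. Let $\mathcal F_t$ contain the first $t$ tasks and sampling decisions, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then
$$\mathbb E[\,t\psi_t\mid\mathcal F_{t-1},\mathcal T_t\,]=(t-1)\psi_{t-1}+f_t. \tag{1}$$

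We use three assumptions.

- **(A1)** Every loss is differentiable and $\gamma$-strongly convex. There is a fixed $\theta_*$ such that $g_t=\nabla f_t(\theta_*)$ satisfies $\mathbb E_{t-1}g_t=0$ and $\mathbb E_{t-1}|g_t|^2\le\sigma^2$.
- **(A2)** Every loss is $L$-smooth, and $|g_t|\le G$. We put $\kappa=L/\gamma$.
- **(A3)** Every loss has a $K$-Lipschitz Hessian.

Under (A1), the task distribution may change arbitrarily as long as $\theta_*$ remains optimal in conditional expectation. We call the stream *stationary* if each task is drawn from one fixed distribution, independently of the past. Individual tasks may then have very different minimizers.

For a learner holding $\theta_t$ after task $t$, put $e_t=\theta_t-\theta_*$. Its excess risk, regret and forgetting are
$$\mathrm{Risk}_t=\mathbb E[f_{t+1}(\theta_t)-f_{t+1}(\theta_*)],\qquad \mathrm{Reg}_T=\sum_{t=1}^{T-1}\mathrm{Risk}_t,$$
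$$\mathrm{Fgt}_t=\mathbb E[\bar f_t(\theta_t)-\min\bar f_t].$$

### 2.2 Gradient Calibration

We study Algorithm 1 of Lin et al. (2024) with two idealizations. Each task is trained to convergence, and the calibrator is refreshed using the whole buffer. The second condition is automatic when $M=1$.

The refreshes within a task then telescope. If $\Gamma_{t-1}$ is the calibrator after task $t-1$, the inner loop is SVRG for the gradient field
$$v_t(\theta)=\frac1t\nabla f_t(\theta)+\frac{t-1}t\big[\nabla\psi_{t-1}(\theta)-\nabla\psi_{t-1}(\theta_{t-1})+\Gamma_{t-1}\big].$$
The output $\theta_t$ is the zero of $v_t$. The update between tasks sets $\Gamma_t=v_t(\theta_t)=0$. Hence the calibrator needs no storage between tasks, and DGC becomes
$$\theta_t=\arg\min_\theta Q_t(\theta),\qquad Q_t(\theta)=f_t(\theta)+(t-1)D_{\psi_{t-1}}(\theta,\theta_{t-1}). \tag{2}$$
ER uses $\psi_{t-1}(\theta)$ in place of the divergence. Joint training is the instance of (1) and (2) in which $\psi_t=\bar f_t$.

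## 3 Our Results

Section 3.1 gives the conservation law. Section 3.2 derives the exact cost of a fixed buffer, Section 3.3 treats tails, and Section 3.4 varies the method. All proofs are in the appendix.

### 3.1 Reservoir Sampling Revisited

Let $J_t=\min Q_t$. Define $\Phi_0=0$ and
$$\Phi_t=t\,D_{\psi_t}(\theta_*,\theta_t).$$

**Lemma 3.1 (Conservation law).** *For every $t\ge1$ and $M\ge1$,*
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1},\mathcal T_t]=\Phi_{t-1}+f_t(\theta_*)-J_t .$$

**Theorem 3.2.** *Under (A1), for all $M,T\ge1$,*
$$T\,\mathbb E|e_T|^2+\sum_{t=1}^{T-1}\frac t{t+1}\,\mathbb E|e_t|^2\le\frac{\sigma^2}{\gamma^2}\sum_{t=1}^T\frac1t .$$
*If the losses are also $L$-smooth, then $\mathbb E|e_T|^2\le\kappa\sigma^2/(\gamma^2T)$.*

The first bound is an equality for $\ell(\theta,z)=\frac\gamma2|\theta-z|^2$ with $\mathbb E|g_t|^2=\sigma^2$, where DGC coincides with joint training. Both statements use only (1), so they also hold for reservoir sampling without replacement.

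### 3.2 The Exact Cost of a Fixed Buffer

Write $H_z=\nabla^2\ell(\theta_*,z)$ and $\hat H_t=\nabla^2\psi_t(\theta_*)$.

**Theorem 3.3 (Shifting tasks).** *Under (A1)–(A3), for every $M\ge1$,*
$$\mathrm{Reg}_T=\sum_{t=1}^{T-1}\frac1{2t}\,\mathbb E\big[g_{t+1}^\top\hat H_t^{-1}g_{t+1}\big]+O(1).$$
*If the task sequence is independent of the sampling decisions, then*
$$\mathrm{Reg}^{\rm joint}_T-O(1)\le\mathrm{Reg}_T\le\Big(1+\frac\kappa M\Big)\mathrm{Reg}^{\rm joint}_T+O(1).$$
*The $O(1)$ terms are bounded uniformly in $T$.*

For a stationary stream, let $\pi$ be the law of a uniform example from a random task. Put $H=\mathbb E_{z\sim\pi}H_z$ and $\Sigma=\mathbb E g_1g_1^\top$. Let $\hat H$ be the mean of $H_z$ over $M$ independent draws from $\pi$.

**Theorem 3.4 (Exact forgetting law).** *Assume (A1)–(A3) and a stationary stream. For every $M\ge1$,*
$$\lim_{t\to\infty}t\,\mathrm{Risk}_t=\tfrac12\operatorname{tr}\big(\mathbb E\hat H^{-1}\,\Sigma\big),\qquad 
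\lim_{t\to\infty}t\,\mathrm{Fgt}_t=\tfrac12\operatorname{tr}\big[(\mathbb E\hat H^{-1}-H^{-1})\Sigma\big].$$

With $V=\mathbb E(H_z-H)^2$, the inversion bias satisfies
$$\frac{H^{-1}VH^{-1}}{LM}\preceq\mathbb E\hat H^{-1}-H^{-1}\preceq\frac{H^{-1}VH^{-1}}{\gamma M}\preceq\frac\kappa MH^{-1}. \tag{3}$$
The limiting forgetting therefore has exact order $1/(Mt)$ whenever $\operatorname{tr}(H^{-1}VH^{-1}\Sigma)>0$.

**Remark.** Theorem 3.3 of Lin et al. states that the inner loop converges linearly to the joint minimizer. With a finite buffer its limit is (2), and Theorem 3.4 shows that the two points differ in general. A buffer draw is not conditionally unbiased for the history once the iterate depends on that buffer.

### 3.3 Buffer Size and Tails

Under (A1) and (A2), the scaled error $\sqrt t\,e_t$ of joint training has sub-Gaussian tails. This fails for DGC at every fixed buffer size.

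**Theorem 3.5.** *Let $M\ge1$.*

*(i) Under (A1) and (A2), $\sup_t\mathbb E\,|\sqrt t\,e_t|^{\,2+M/(5\kappa)}<\infty$.*

*(ii) For every $\kappa\ge8$, there is a stationary stream of one-dimensional quadratic losses satisfying (A1)–(A3), and a constant $c>0$, such that*
$$\liminf_{t\to\infty}\Pr\big(\sqrt t\,|e_t|\ge u\big)\ge c\,u^{-2-32M/\kappa}\qquad\text{for all }u\ge1 .$$

When $\kappa\gg M$, the second moment thus obeys the exact law while slightly higher moments can diverge.

### 3.4 Changing the Sampling Rate or the Replay Loss

**Proposition 3.6.** *Fix $\rho\in[0,1)$, and overwrite each slot with probability $\rho/t$ for $t\ge2$. On the stream of Theorem 3.5(ii), update (2) satisfies $\mathbb E|e_t|^2\ge c\,t^{-\rho-4M/\kappa}$ for some $c>0$.*

For every $M$ and $\rho<1$, the rate $1/t$ is therefore lost when $\kappa$ is large.

One may also replay a loss different from the training loss. For quadratic losses, replace the divergence in (2) by $\frac12(\theta-\theta_{t-1})^\top\hat B_{t-1}(\theta-\theta_{t-1})$. Here $\hat B_t$ is the buffer mean of symmetric matrices $B_z$ that are uniformly positive definite and bounded. Define $B$ and $\hat B$ as we defined $H$ and $\hat H$.

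**Proposition 3.7.** *Assume (A1), (A2), quadratic losses and a stationary stream. If $B\prec2H$, then for every $M\ge1$,*
$$\lim_{t\to\infty}t\,\mathbb E\big[e_t^\top(2H-B)e_t\big]=\operatorname{tr}\big(\mathbb E\hat B^{-1}\,\Sigma\big).$$
*In particular, $B_z=cH_z$ with $0<c<2$ multiplies the limiting risk of DGC by $1/(c(2-c))$. If $c\ge2$ and $\Sigma\ne0$, then $t\,\mathrm{Risk}_t$ is unbounded.*

The classical factor-two condition is thus needed only for the *mean* replay curvature. Among rescalings, the weight $c=1$ used by DGC is optimal for every buffer size.

## 4 Examples

**Least squares.** Let $\ell(\theta,(X,Y))=\frac12|Y-X\theta|^2$ with $\gamma I\preceq X^\top X\preceq LI$. Suppose all examples are i.i.d. and $Y=X\theta_*+\varepsilon$, where $\varepsilon$ is bounded, centered and independent of $X$, with covariance $s^2I$. Then $\Sigma=s^2H/n$.

ER tends in law to least squares on $M$ independent examples, whose risk is $\frac{s^2}{2M}\mathbb E\operatorname{tr}(\hat H^{-1}H)$. Theorem 3.4 gives
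$$\mathrm{Risk}_t^{\rm DGC}\sim\frac M{nt}\,\mathrm{Risk}_t^{\rm ER}.$$
Asymptotically, calibration multiplies the risk of replay by exactly the fraction of the data that is stored.

**Two curvatures.** Take scalar quadratic losses with curvature $1$ or $9$, each with probability $1/2$. The table lists the limiting risk divided by that of joint training. The second row rescales the replay term so that $\mathbb E(c\hat H)^{-1}=H^{-1}$. All entries are computed from Theorem 3.4 and Proposition 3.7.

| Buffer size $M$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| DGC | 2.78 | 1.89 | 1.32 | 1.11 |
| Inversion bias removed | unbounded | 9.00 | 1.47 | 1.12 |

## 5 Conclusion

Reservoir sampling and gradient calibration fit together through an exact identity. One stored example secures the rate $1/t$. Further examples reduce the forgetting through the inversion bias and raise the worst-case tail exponent linearly.

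Our analysis assumes strong convexity, converged inner loops and a shared optimum in conditional expectation. It does not cover adversarial class orders. For unregularized least squares with Gaussian features and $M>d+1$, the formula suggests the risk ratio $M/(M-d-1)$ relative to joint training. That case lies outside our assumptions, and we have not proved it.

## A Omitted Proofs

Constants $C$ and those in $O(\cdot)$ are deterministic. They may depend on $d$, $M$ and the constants in the assumptions, but not on time.

### A.1 The conservation law and the rate

**Proof of Lemma 3.1.** The function $Q_t$ differs from $f_t+(t-1)\psi_{t-1}$ by an affine function, and $\nabla Q_t(\theta_t)=0$. Therefore
$$\Phi_{t-1}+f_t(\theta_*)-J_t=Q_t(\theta_*)-Q_t(\theta_t)=D_{f_t+(t-1)\psi_{t-1}}(\theta_*,\theta_t).$$
The point $\theta_t$ is fixed before the buffer is updated. By (1) and linearity, the right side is the conditional expectation of $\Phi_t$. ∎

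**Proof of Theorem 3.2.** Strong convexity gives
$$
\begin{aligned}
J_t-f_t(\theta_*)&\ge\min_x\Big\{\langle g_t,x\rangle+\frac\gamma2|x|^2+\frac{(t-1)\gamma}2|x-e_{t-1}|^2\Big\}\\
&=\frac{t-1}t\langle g_t,e_{t-1}\rangle+\frac{(t-1)\gamma}{2t}|e_{t-1}|^2-\frac{|g_t|^2}{2\gamma t}.
\end{aligned}
$$
Also $\Phi_t\ge\gamma t|e_t|^2/2$. By Lemma 3.1 and induction, $\Phi_t$ is integrable and
$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}-\frac{(t-1)\gamma}{2t}\mathbb E|e_{t-1}|^2+\frac{\sigma^2}{2\gamma t}.$$
Summing proves the first claim.

Under smoothness, $\Phi_{t-1}\le L(t-1)|e_{t-1}|^2/2$. Hence $\mathbb E\Phi_t\le(1-\frac1{\kappa t})\mathbb E\Phi_{t-1}+\frac{\sigma^2}{2\gamma t}$. Induction gives
$$\mathbb E\Phi_t\le\frac{\kappa\sigma^2}{2\gamma}, \tag{4}$$
which proves the second claim. ∎

### A.2 One-step estimates and the regret

When $t$ is fixed, we abbreviate
$$e=e_t,\quad f=f_{t+1},\quad g=g_{t+1},\quad\delta=\theta_{t+1}-\theta_t,\quad\omega=\min\{1,|e|\}.$$

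**Lemma A.1.** *Under (A1) and (A2),*
$$|\delta|\le C(1+|e|)/t,\qquad 0\le f(\theta_t)-J_{t+1}\le C(1+|e|^2)/t. \tag{5}$$
*If (A3) also holds, then*
$$\delta=-\tfrac1t\hat H_t^{-1}g+O(t^{-2}+|e|/t), \tag{6}$$
$$f(\theta_t)-J_{t+1}=\tfrac1{2t}g^\top\hat H_t^{-1}g+O\big(t^{-2}+(|e|+|e|^2)/t\big). \tag{7}$$
*If, in addition, the stream is stationary, then*
$$\mathbb E_t\delta=-\tfrac1t\hat H_t^{-1}He+O(t^{-2}+\omega|e|/t). \tag{8}$$

*Proof.* The function $Q_{t+1}$ is $(t+1)\gamma$-strongly convex. At $\theta_t$ its value is $f(\theta_t)$, and its gradient $\nabla f(\theta_t)$ has norm at most $G+L|e|$. This proves (5). When $|e|>1$, (5) implies (6)–(8).

Suppose $|e|\le1$, and put $\tilde H=\nabla^2\psi_t(\theta_t)=\hat H_t+O(|e|)$. Since $|\delta|=O(1/t)$, we have $\nabla^2Q_{t+1}=t\tilde H+O(1)$ on the segment from $\theta_t$ to $\theta_{t+1}$. Taylor's formula gives
$$\delta=-\tfrac1t\tilde H^{-1}\nabla f(\theta_t)+O(t^{-2}),\qquad f(\theta_t)-J_{t+1}=\tfrac t2\,\delta^\top\tilde H\delta+O(t^{-2}).$$
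Substituting $\nabla f(\theta_t)=g+O(|e|)$ proves (6) and (7). For (8), use that $\tilde H$ is $\mathcal F_t$-measurable and that $\mathbb E_t\nabla f(\theta_t)=He+O(|e|^2)$. ∎

**Proof of (3).** Expanding the product shows that
$$H(\mathbb E\hat H^{-1}-H^{-1})H=\mathbb E\big[(\hat H-H)\hat H^{-1}(\hat H-H)\big].$$
Now use $I/L\preceq\hat H^{-1}\preceq I/\gamma$, $\mathbb E(\hat H-H)^2=V/M$, and $V\preceq\mathbb EH_z^2\preceq LH$. ∎

**Proof of Theorem 3.3.** Summing Lemma 3.1 gives
$$\mathrm{Reg}_T=\sum_{t=1}^{T-1}\mathbb E[f_{t+1}(\theta_t)-J_{t+1}]+\mathbb E\Phi_1-\mathbb E\Phi_T .$$
The last two terms are bounded by (4). By Theorem 3.2, the error in (7) has expectation $O(t^{-3/2})$, which is summable. This proves the formula.

The argument used only (1) and the fact that $\psi_t$ is an average of losses. It therefore applies to joint training, with $\bar H_t=\nabla^2\bar f_t(\theta_*)$ in place of $\hat H_t$.

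Now suppose the tasks are independent of the sampling decisions. Conditionally on all tasks, the slots of $\mathcal M_t$ are independent uniform draws from the first $nt$ examples. Applying (3) to this empirical distribution gives
$$\bar H_t^{-1}\preceq\mathbb E[\hat H_t^{-1}\mid\text{tasks}]\preceq(1+\kappa/M)\bar H_t^{-1},$$
and the comparison follows. ∎

### A.3 The moment bound

**Proof of Theorem 3.5(i).** Put $p=1+M/(10\kappa)$ and $W_t=1+\Phi_t$. It suffices to bound $\mathbb EW_t^p$ uniformly. Fix $t$ and write
$$W=W_t,\quad\Delta=\Phi_{t+1}-\Phi_t,\quad a=\gamma t|e|^2/2,\quad r=\mathbb E_tD_f(\theta_t,\theta_*).$$
Then $a\le\Phi_t\le\kappa a$ and $a\le tr$. Lemma 3.1, (5) and $\mathbb E_tg=0$ give
$$\mathbb E_t\Delta\le-r+C/t+CW/t^2. \tag{9}$$

For $x\ge-1$, let $\chi(x)=(1+x)^p-1-px$, so that
$$\mathbb E_tW_{t+1}^p=W^p+pW^{p-1}\mathbb E_t\Delta+W^p\,\mathbb E_t\chi(\Delta/W). \tag{10}$$
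On bounded intervals, $\chi$ is Lipschitz and $\chi(x)\le Cx^2$. Moreover,
$$\chi(x)\le p(p-1)x^2\qquad(-1\le x\le\kappa/M). \tag{11}$$
For $p\le2$ this follows from $(1+x)^{p-1}\le1+(p-1)x$. For $p>2$ it follows from Taylor's formula and $(1+\kappa/M)^{p-2}\le e^{1/10}$.

*Splitting the increment.* Write $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=t\big[D_{\psi_{t+1}}(\theta_*,\theta_t)-D_{\psi_t}(\theta_*,\theta_t)\big].$$
The three-point identity for Bregman divergences gives
$$|D_{\psi_{t+1}}(\theta_*,\theta_{t+1})-D_{\psi_{t+1}}(\theta_*,\theta_t)|\le L|\delta|(|e|+|\delta|).$$
Together with (5), this yields
$$|\Delta_2|\le C(|e|+|e|^2+1/t)\le C\big(\sqrt{W/t}+W/t\big).$$
Also $|\Delta_1|\le\kappa W$, so $\Delta/W$ is bounded. We split $\mathbb E_t\chi(\Delta/W)$ by the number of overwritten slots.

*No slot is overwritten.* Here $\Delta_1=0$, and the contribution is at most $C/(tW)+C/t^2$.

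*At least two slots are overwritten.* This has probability $O(t^{-2})$ and contributes $O(t^{-2})$.

*Only slot $j$ is overwritten.* This has probability at most $1/t$, independently of the incoming example $z'$. Let $\phi_j$ and $\phi'$ be the values of $tD_{\ell(\cdot,z)}(\theta_*,\theta_t)$ at the outgoing and incoming examples. Both lie in $[a,\kappa a]$, and $\sum_j\phi_j=M\Phi_t$. Thus $\Delta_1=(\phi'-\phi_j)/M$ satisfies $-1\le\Delta_1/W\le\kappa/M$.

For every convex $L$-smooth $h$, co-coercivity gives
$$D_h(\theta_*,\theta_t)\le\langle\nabla h(\theta_t)-\nabla h(\theta_*),e\rangle\le|e|\sqrt{2L\,D_h(\theta_t,\theta_*)}.$$
Consequently,
$$\mathbb E_t\phi'^2\le4\kappa a\,tr\le4\kappa W\,tr,\qquad\sum_j\phi_j^2\le\kappa aM\Phi_t\le\kappa MW\,tr.$$
Replacing $\Delta$ by $\Delta_1$ changes $\chi(\Delta/W)$ by $O(t^{-1/2})$. By (11), the $M$ single-slot events together contribute at most
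$$\frac{p(p-1)}{tM^2W^2}\cdot5\kappa MW\,tr+Ct^{-3/2}=\frac{pr}{2W}+Ct^{-3/2}.$$

*Combining the cases.* Insert these bounds and (9) into (10):
$$\mathbb E_tW_{t+1}^p\le W^p-\tfrac p2W^{p-1}r+CW^{p-1}/t+CW^pt^{-3/2}.$$
We have $tr\ge(W-1)/\kappa$. Young's inequality now gives, for all large $t$,
$$\mathbb EW_{t+1}^p\le\Big(1-\frac1{4\kappa t}\Big)\mathbb EW_t^p+\frac Ct .$$
Each $W_t$ is a bounded random variable, by (5) and $|e_1|\le G/\gamma$. Hence $\sup_t\mathbb EW_t^p<\infty$. ∎

### A.4 The exact law

Put $\zeta_t=\sqrt t\,e_t$ and $q=\min\{1,M/(5\kappa)\}$. Since $\omega\le|e|^q$, Theorem 3.5(i) implies
$$\mathbb E\,\omega|\zeta_t|^2\le t^{-q/2}\,\mathbb E|\zeta_t|^{2+q}\to0. \tag{12}$$

We now regard $\hat H$ as a function of a buffer $b=(z^1,\dots,z^M)$, and write $\mathbb E_\pi$ for expectation under $\pi^{\otimes M}$. For a bounded measurable matrix-valued function $P$ of the buffer, define
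$$\mathcal LP(b)=\sum_{j=1}^M\big[\mathbb E_{z\sim\pi}P(b^{j\leftarrow z})-P(b)\big],$$
where $b^{j\leftarrow z}$ has $z$ in slot $j$. We use four facts.

1. For $t\ge M$, the map $I+\mathcal L/t$ is an averaging operator. Also $\mathbb E_\pi\mathcal LP=0$ and $\mathcal L\hat H=H-\hat H$.
2. The difference $\Delta P=P(\mathcal M_{t+1})-P(\mathcal M_t)$ is nonzero with conditional probability at most $M/t$. Its conditional mean is $\frac1t\mathcal LP(\mathcal M_t)+O(\|P\|/t^2)$.
3. The law of $\mathcal M_t$ is within $M^2/t$ of $\pi^{\otimes M}$ in total variation. Indeed, the slots come from distinct tasks except with at most that probability.
4. If $x_t\ge0$ and $x_{t+1}\le(1-c/t)x_t+o(1/t)$ for some $c>0$, then $x_t\to0$.

For symmetric-valued $P$, use the norm
$$\|P\|=\inf\{\lambda:-\lambda\hat H(b)\preceq P(b)\preceq\lambda\hat H(b)\text{ for all }b\},$$
which is equivalent to the supremum norm. Define
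$$m_t(P)=\mathbb E\,\zeta_t^\top P(\mathcal M_t)\zeta_t,\qquad\nu(P)=\mathbb E_\pi\operatorname{tr}(P\hat H^{-1}\Sigma\hat H^{-1}),$$
$$\mathcal AP=P-H\hat H^{-1}P-P\hat H^{-1}H+\mathcal LP .$$
In this notation the conservation law becomes
$$\mathcal A\hat H=\hat H-2H+(H-\hat H)=-H. \tag{13}$$

**Lemma A.2.** *We have $m_{t+1}=m_t\circ(I+\mathcal A/t)+(\nu+\epsilon_t)/t$, where the functional $\epsilon_t$ satisfies*
$$\|\epsilon_t\|\le C\,\mathbb E\big[(1+|\zeta_t|^2)t^{-1/2}+\omega|\zeta_t|^2\big].$$

*Proof.* Let $\zeta=\zeta_t$ and $\eta=\zeta_{t+1}-\zeta=(\sqrt{1+1/t}-1)\zeta+\sqrt{t+1}\,\delta$. Equations (5), (8) and (6) give, respectively,
$$
\begin{aligned}
|\eta|&\le C(1+|e|)/\sqrt t,\\
\mathbb E_t\eta&=\tfrac1t\big(\tfrac12I-\hat H_t^{-1}H\big)\zeta+O\big(t^{-3/2}+|\zeta|/t^2+\omega|\zeta|/t\big),\\
\mathbb E_t\eta\eta^\top&=\tfrac1t\hat H_t^{-1}\Sigma\hat H_t^{-1}+O\big((1+|\zeta|^2)t^{-3/2}\big).
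\end{aligned}
$$
With $P$ evaluated at $\mathcal M_t$, the increment of the quadratic form is
$$2\zeta^\top P\eta+\eta^\top P\eta+\zeta^\top\Delta P\,\zeta+\big[\zeta_{t+1}^\top\Delta P\,\zeta_{t+1}-\zeta^\top\Delta P\,\zeta\big].$$
The bracket has absolute value at most $C\|P\|(1+|\zeta|^2)/\sqrt t$, and is nonzero with conditional probability at most $M/t$. Take expectations of the other three terms using the estimates above and Facts 2 and 3. ∎

**Lemma A.3.** *For all large $t$, $\|I+\mathcal A/t\|\le1-1/(2\kappa t)$. In particular, $\mathcal A$ is invertible.*

*Proof.* Let $Y=I+\frac1t(\frac12I-\hat H^{-1}H)$ and $\mathcal K_tP=Y^\top[(I+\mathcal L/t)P]\,Y$. Then $\mathcal K_t=I+\mathcal A/t+O(t^{-2})$ in operator norm. For $t\ge M$, the map $\mathcal K_t$ preserves the semidefinite order, so $\|\mathcal K_t\|=\|\mathcal K_t\hat H\|$. By (13) and $H\succeq\hat H/\kappa$, this norm is at most $1-1/(\kappa t)+O(t^{-2})$. Invertibility follows from the Neumann series. ∎

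**Proof of Theorem 3.4.**

*Step 1: the risk.* Set $m=-\nu\circ\mathcal A^{-1}$. Lemma A.2 gives
$$m_{t+1}-m=(m_t-m)\circ(I+\mathcal A/t)+\epsilon_t/t.$$
By Theorem 3.2 and (12), $\|\epsilon_t\|\to0$. Lemma A.3 and Fact 4 then show that $m_t\to m$. Apply this to the constant function $H$ and use (13):
$$t\,\mathbb E\,e_t^\top He_t\to m(H)=\nu(\hat H)=\operatorname{tr}(\mathbb E\hat H^{-1}\,\Sigma). \tag{14}$$
Taylor's formula gives $\mathrm{Risk}_t=\frac12\mathbb E\,e^\top He+O(\mathbb E\,\omega|e|^2)$. With (12), this proves the first limit.

*Step 2: correlation with the history.* Let $S_t=\sum_{i\le t}g_i$. For bounded matrix-valued $U$, not necessarily symmetric, put
$$k_t(U)=\mathbb E\,S_t^\top U(\mathcal M_t)e_t,\qquad\|U\|'=\sup_b\|U(b)H^{-1/2}\|_{\rm op}.$$
The increment of the bilinear form is
$$g^\top Ue+S_t^\top U\delta+g^\top U\delta+S_t^\top\Delta U\,e+\big[S_{t+1}^\top\Delta U\,e_{t+1}-S_t^\top\Delta U\,e\big].$$
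The first term has mean zero. Apply (8) to the second, (6) to the third, and Fact 2 and (5) to the rest. With $\mathcal A'U=\mathcal LU-U\hat H^{-1}H$ and Fact 3, we obtain
$$k_{t+1}(U)=k_t(U)+\tfrac1t\big[k_t(\mathcal A'U)-\mathbb E_\pi\operatorname{tr}(U\hat H^{-1}\Sigma)+\epsilon_t'(U)\big],$$
$$\|\epsilon_t'\|'\le C\,\mathbb E\big[|S_t|\,\omega|e|+|e|+(1+|S_t|)(1+|e|)/t\big].$$
This bound tends to zero by Cauchy–Schwarz, $\mathbb E|S_t|^2\le G^2t$, Theorem 3.2 and (12).

The symmetric matrix $H^{1/2}\hat H^{-1}H^{1/2}$ has eigenvalues in $[1/\kappa,\kappa]$. Hence, for $t\ge\kappa$, right multiplication by $I-\hat H^{-1}H/t$ contracts $\|\cdot\|'$ by the factor $1-1/(\kappa t)$. Composing with the averaging operator gives
$$\|I+\mathcal A'/t\|'\le1-\frac1{\kappa t}+O(t^{-2}).$$
By Fact 1, the functional $k(U)=-\mathbb E_\pi\operatorname{tr}(UH^{-1}\Sigma)$ satisfies $k(\mathcal A'U)=\mathbb E_\pi\operatorname{tr}(U\hat H^{-1}\Sigma)$. Fact 4 therefore gives $k_t\to k$. Taking $U=I$,
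$$\mathbb E\langle S_t,e_t\rangle\to-\operatorname{tr}(H^{-1}\Sigma). \tag{15}$$

*Step 3: the forgetting.* For every $x$,
$$\bar f_t(\theta_*+x)-\bar f_t(\theta_*)=\tfrac1t\langle S_t,x\rangle+\tfrac12x^\top Hx+O\big((\|\bar H_t-H\|_{\rm op}+\min\{1,|x|\})\,|x|^2\big).$$
The matrix $\bar H_t-H$ is bounded and tends to zero in probability. At $x=e_t$, the expected remainder is $o(1/t)$ by (12), Hölder's inequality and Theorem 3.5(i). Equations (14) and (15) give
$$t\,\mathbb E[\bar f_t(\theta_t)-\bar f_t(\theta_*)]\to\tfrac12\operatorname{tr}(\mathbb E\hat H^{-1}\,\Sigma)-\operatorname{tr}(H^{-1}\Sigma).$$

Both $\bar f_t(\theta_*+x)$ and the quadratic above attain their minima in the ball $|x|\le|S_t|/(\gamma t)$. The supremum of the remainder on this ball has expectation $O(t^{-3/2})$, by moment bounds for sums of bounded i.i.d. variables. Hence
$$t\,\mathbb E[\min\bar f_t-\bar f_t(\theta_*)]\to-\tfrac12\operatorname{tr}(H^{-1}\Sigma).$$
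Subtracting the last two limits completes the proof. ∎

### A.5 Lower bounds

Take $d=n=1$, $z=(h,\xi)$ and $\ell(\theta,z)=\frac h2\theta^2-\xi\theta$. Here $\xi$ is a uniform sign. Independently, $h=\kappa$ with probability $1/\kappa$ and $h=1$ otherwise. Then $\theta_*=0$, $\gamma=1$, $L=\kappa$ and $\mathbb Eh<2$. Update (2) reads
$$\theta_t=\frac{A_t\theta_{t-1}+\xi_t}{A_t+h_t},\qquad A_t=(t-1)\hat H_{t-1}.$$

Condition on all curvatures and sampling decisions. Then $\theta_t=\sum_{i\le t}w_{t,i}\xi_i$ with fixed weights, and $\sum_iw_{t,i}h_i=1$ by induction. Cauchy–Schwarz and the recursion show that the conditional variance $\tau_t=\sum_iw_{t,i}^2$ satisfies
$$\tau_s\ge\frac1{\kappa^2s},\qquad\tau_t\ge\tau_s\exp\Big(-2\sum_{i=s+1}^t\frac{h_i}{A_i}\Big)\qquad(1\le s\le t). \tag{16}$$

**Proof of Theorem 3.5(ii).** Let $j=\lceil8M/\kappa\rceil\le M$ and $\beta=4M/(j\kappa)\le1/2$. Given $u\ge1$, define $R$ by $R^{1-\beta}=3\kappa^2u^2$, and put $s=\lceil t/R\rceil$.

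Let $\mathcal E$ be the event that slots $1,\dots,j$ hold curvature $\kappa$ at time $s$ and are not overwritten through time $t$. Given the tasks, the slots are i.i.d. Jensen's inequality therefore gives $\Pr(\mathcal E)\ge\kappa^{-j}(s/t)^j$.

Let $\mathcal E'$ be the event $\sum_{i=s+1}^th_i/(i-1)\le2\log(t/s)$. It is independent of $\mathcal E$. The sum has mean tending to $(\mathbb Eh)\log R$ and variance tending to zero, so $\Pr(\mathcal E')\to1$.

On $\mathcal E$, we have $A_i\ge(i-1)j\kappa/M$ for $s<i\le t$. On $\mathcal E\cap\mathcal E'$, (16) thus gives
$$t\tau_t\ge\kappa^{-2}(t/s)^{1-\beta}\ge2u^2$$
for large $t$. The conditional fourth moment of $\theta_t$ is at most $3\tau_t^2$. By the Paley–Zygmund inequality, $\theta_t^2\ge\tau_t/2$ with conditional probability at least $1/12$. Hence
$$\liminf_{t\to\infty}\Pr(\sqrt t\,|\theta_t|\ge u)\ge\frac{(\kappa R)^{-j}}{12}=c\,u^{-2j/(1-\beta)}.$$
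Finally, $2j/(1-\beta)\le2j+4j\beta\le2+32M/\kappa$. ∎

**Proof of Proposition 3.6.** The bounds (16) hold for any overwrite probabilities. Consider the event that $h_1=\kappa$ and that slot 1 survives through time $t$. Its probability is $\kappa^{-1}\prod_{i=2}^t(1-\rho/i)\ge c\,t^{-\rho}$, and it is independent of $h_2,\dots,h_t$.

On this event, $A_i\ge(i-1)\kappa/M$. By (16) with $s=1$ and Jensen's inequality, the conditional mean of $\tau_t$ is at least
$$\kappa^{-2}\exp\Big(-\frac{4M}\kappa\sum_{i=2}^t\frac1{i-1}\Big)\ge c\,t^{-4M/\kappa}.$$
Multiplying the two bounds proves the claim. ∎

### A.6 Other replay losses

**Proof of Proposition 3.7.** For quadratic losses the step is explicit:
$$\delta=-(t\hat B_t+\nabla^2f)^{-1}(g+\nabla^2f\,e)=-\tfrac1t\hat B_t^{-1}(g+\nabla^2f\,e)+O\big((1+|e|)/t^2\big).$$
Thus the bound on $\delta$ in (5), as well as (6) and (8), hold with $\hat B_t$ in place of $\hat H_t$ and $1/t$ in place of $\omega$.

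Replace $\hat H$ by $\hat B$ in the definitions of $\mathcal A$, $\nu$ and the norm. Lemma A.2 then holds with $\|\epsilon_t\|\le Ct^{-1/2}(1+\|m_t\|)$, and (13) becomes
$$\mathcal A\hat B=B-2H.$$

If $B\prec2H$, then $\mathcal A\hat B\preceq-c_0\hat B$ for some $c_0>0$. The proof of Lemma A.3 applies with $c_0$ in place of $1/\kappa$. For $m=-\nu\circ\mathcal A^{-1}$ and large $t$,
$$\|m_{t+1}-m\|\le\Big(1-\frac{c_0}{2t}+Ct^{-3/2}\Big)\|m_t-m\|+Ct^{-3/2}.$$
Hence $m_t\to m$, and $m(2H-B)=\nu(\hat B)=\operatorname{tr}(\mathbb E\hat B^{-1}\,\Sigma)$. Substituting $B_z=cH_z$ gives the factor $1/(c(2-c))$.

If $B_z=cH_z$ with $c\ge2$, then $\mathcal A\hat B\succeq0$. Suppose $t\,\mathrm{Risk}_t$ were bounded. Then $\|m_t\|$ would be bounded, and Lemma A.2 would give
$$m_{t+1}(\hat B)\ge m_t(\hat B)+\frac{\nu(\hat B)-o(1)}t .$$
Since $\Sigma\ne0$ implies $\nu(\hat B)>0$, this forces $m_t(\hat B)\to\infty$, a contradiction. ∎
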